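\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\Jopt}{J_{\mathrm{opt}}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\Abs}{Abs}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Generic Optimality of Abstraction Refinement for $\omega$-Regular
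Cost-per-Cycle Control of Stable Systems with Finitely Many Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that abstraction refinement solves a class of
infinite-horizon optimal control problems for piecewise linear systems, for
almost every placement of the region boundaries. The systems have finitely
many inputs and are incrementally exponentially stable; stability along one
optimal trajectory is enough. The objective is a B\"uchi automaton, stage
costs are positive, and a trajectory is charged its long-run cost per
accepting transition. This includes the average cost under safety
constraints. For given modes, boundary directions and initial state, the
boundary offsets only need to avoid one set of Hausdorff dimension zero,
which is independent of the automaton and the cost. The optimal costs of the
abstractions then converge to the true optimal cost. If the stage cost
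depends only on the region and the input, every sufficiently fine
abstraction has exactly the optimal cost, and a finite optimum is attained
by an eventually periodic input. No margin from the boundaries is assumed,
and the modes may be nonlinear. For the time-average cost under a general
$\omega$-regular property, the limit is identified when all mode sequences
are stable, and it can exceed the optimum. Examples show that the stability
and finite-input hypotheses cannot be dropped, and that the exceptional set
can be uncountable.
\end{abstract}

\begin{IEEEkeywords}
Optimal control, Hybrid systems, Abstraction-refinement, $\omega$-regular
properties, Ergodic theory.
\end{IEEEkeywords}

\section{Introduction}

Abstraction-based synthesis replaces a dynamical system by a finite game and
turns a winning strategy of the game into a controller. When the game
carries weights that over-approximate the costs of the system, its value is
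a guaranteed bound on the cost of that controller. For instance, a switched
power converter may have to keep its current in a given range and serve a
load again and again, while using as little energy per service as possible.

The bound is useful only if refining the abstraction brings it close to the
true optimum. Leong and Prabhakar \cite{LP} showed this for discrete-time
piecewise linear systems and regular properties of finite traces, provided
that some optimal control is robust, meaning that its trajectory does not
touch the boundaries of the regions. They pointed out that the result does
not carry over to $\omega$-regular properties, and left open which
additional conditions give convergence in that case.

The obstacle is that an infinite trajectory can approach a boundary
arbitrarily closely without touching it, and a fixed grid cannot follow such
a trajectory. One could assume that an optimal trajectory keeps a uniform
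distance from the boundaries. However, optimization tends to push
trajectories against their constraints, and the optimal trajectory is the
unknown of the problem.

In this paper, we show that for stable systems with finitely many inputs no
such assumption is needed, unless the boundaries are in exceptional
positions. The cost criterion is the long-run cost per accepting transition
of a B\"uchi automaton, with positive continuous stage costs. Write the
boundaries as $g_j(x)=c_j$ and fix an initial state. If the offsets $c_j$
avoid a set of Hausdorff dimension zero, the abstract costs converge to the
optimal cost. If, in addition, the stage cost depends only on the region and
the input, as fuel and switching costs do, the exact optimum is reached
after finitely many refinements (Theorem~\ref{thm:main}). One exceptional
set serves all automata and all costs.

\subsection{Related work and contributions}

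The main contribution is an optimality guarantee over an infinite horizon
that refers to the given system itself. Convergence of abstract costs is
known for processes that eventually stop \cite{LP,RR}, and for stochastic
systems over finite horizons \cite{GL}. For average costs, abstractions have
been used to obtain performance bounds \cite{RRZ,GMM}. Approximate
bisimulations of incrementally stable switched systems \cite{GPT} reproduce
trajectories up to a small error, which does not determine the side of a
boundary on which a state lies. The completeness theory of \cite{Liu} covers
linear-time properties, but compares the abstraction with a system subject
to additional disturbances. Our cost criterion is a form of the average cost
per cycle of \cite{DSBR}. Since the controllers that we obtain are
eventually periodic, Theorem~\ref{thm:main} also gives conditions under
which the restriction to lassos in trajectory optimization \cite{WM} loses
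nothing.

For systems without inputs, typical piecewise contractions are known to be
asymptotically periodic, on the interval \cite{NPR} and in higher dimensions
\cite{GP,JL}. For families of piecewise affine interval maps, the
exceptional parameters have dimension zero \cite{Ga}. The usual mechanism is
that the attractor of a typical map misses the discontinuities. This
mechanism fails once there is an input. The reachable states of
$x_{t+1}=(x_t+u_t)/2$ with $u_t\in\{0,1\}$ are dense in $[0,1]$, so they
accumulate at every boundary placed there. A monotonicity argument is not
available either, because moving a boundary enlarges one region and shrinks
its neighbor.

Our proof shows instead that, for a typical offset, no stationary way of
driving the system approaches the boundary exponentially fast. This must
hold for all stationary processes at once, since the optimal one depends on
the offset. We achieve it by comparing every process with a countable family
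of Markov chains. That device comes from universal source coding, and
B\'ar\'any, Simon and \'Spiewak \cite{BSS} use countable approximating
families in the same way to prove projection theorems for all ergodic
measures simultaneously. We then close a trajectory into a stable cycle, in
the spirit of Katok's closing lemma \cite{Ka}, and select the cycle with
Kac's formula so that its cost is controlled.

The same argument gives three further results for stable systems with
typical offsets. The maximal safe set is finitely determined on bounded
sets, and lower bounds converge to the best cost over all initial states
(Theorem~\ref{thm:safe}). For the time-average cost, the abstract costs
converge to the optimum over the regular safety properties contained in the
objective (Theorem~\ref{thm:average}). This limit can be larger than the
true optimum for almost every offset in an interval.

\subsection{Paper Outline}

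Section~\ref{sec:not} fixes notation. Sections~\ref{sec:wts}
and~\ref{sec:abs} adapt weighted transition systems and their abstractions
to infinite paths. Section~\ref{sec:main} states the control problem and
proves the main theorem. Section~\ref{sec:more} treats safe sets, lower
bounds and time averages. Section~\ref{sec:ex} tests the hypotheses on
examples, and Section~\ref{sec:con} concludes. Two routine proofs are in the
appendices.

\section{Notations}\label{sec:not}

The maximum norm on $\reals^n$ is $\norm{\cdot}$. The open and closed balls
of radius $r$ about $x$ are $B(x,r)$ and $\bar B(x,r)$. The Lipschitz
constant of $f$ is $\Lip(f)$. For a finite alphabet $\Sigma$, the sets of
words of length $k$ and of infinite words are $\Sigma^k$ and
$\Sigma^\omega$. A \emph{factor} of a word is a finite block of consecutive
letters, and $w^\omega$ is the infinite repetition of $w$.

We use the Birkhoff ergodic theorem, Poincar\'e recurrence, the ergodic
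decomposition, and the following two classical facts \cite{Pe,Aa}.

\emph{Shannon--McMillan--Breiman theorem.} Let $(a_t)$ be a stationary
ergodic process with values in $\Sigma$, and let $\mu(v)$ be the probability
that $a_0a_1\cdots$ begins with $v$. Then
$-\frac1k\log\mu(a_0\cdots a_{k-1})\to h$ almost surely, where $h$ is the
limit of the conditional entropies $H(a_r\mid a_0,\dots,a_{r-1})$.

\emph{Kac's formula.} Let $\mu$ be an ergodic invariant probability for a
map $\theta$, let $\mu(H)>0$, and let $k_N(\xi)$ be the time of the $N$-th
return of $\xi\in H$ to $H$. For bounded measurable $\varphi$,
\begin{equation}\label{eq:kac}
\int_H\ \sum_{t<k_N(\xi)}\varphi(\theta^t\xi)\,d\mu(\xi)=N\int\varphi\,d\mu .
\end{equation}
The usual statement has $N=1$. The general case follows because the first
return map preserves the restriction of $\mu$ to $H$.

\section{Weighted Transition Systems}\label{sec:wts}

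\begin{definition}
A weighted transition system is a tuple $\T=(\St,s_0,E,F,\Delta,\W)$, where
$\St$ is a set of states, $s_0\in\St$ is the initial state, $E$ is a finite
set of actions, $F\subseteq E$ is the set of accepting actions,
$\Delta\subseteq\St\times E\times\St$ is a transition relation, and the
weight $\W:\Delta\to\reals$ is bounded between two positive constants.
\end{definition}

\paragraph{Paths}
An action $e$ is \emph{enabled} at $s$ if $(s,e,s')\in\Delta$ for some $s'$.
A \emph{path} is a sequence $\zeta=s_0e_0s_1e_1\cdots$ of consecutive
transitions. It is \emph{maximal} if it is infinite or ends in a state with
no enabled action. A finite maximal path has cost $\infty$. An infinite path
has cost
\begin{equation}\label{eq:cost}
\W(\zeta)=\limsup_{T\to\infty}
\frac{\sum_{t<T}\W(s_t,e_t,s_{t+1})}{\#\{t<T\mid e_t\in F\}},
\end{equation}
where division by zero gives $\infty$. Thus the cost is finite exactly when
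accepting actions occur with positive lower frequency. If $F=E$,
then \eqref{eq:cost} is the time average of the weights.

\paragraph{Strategies}
A \emph{strategy} assigns an enabled action to every finite path that is not
maximal. Its cost is the supremum of the costs of the maximal paths that
conform to it. The \emph{optimal cost} $\Val(\T)$ is the infimum of the
costs of all strategies. If each action has at most one successor, then
$\Val(\T)$ is simply the infimum of the costs of the infinite paths.

\section{Abstraction/Refinement}\label{sec:abs}

We use the abstraction of \cite{LP}, without partitioning the finite set of
actions.

\begin{definition}
Let $\equiv$ be an equivalence relation of finite index on $\St$ such that
equivalent states have the same enabled actions. The states of
$\Abs(\T,\equiv)$ are the classes of $\equiv$, and its initial state is the
class of $s_0$. It has the same $E$ and $F$ as $\T$. It has a transition
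$(S,e,S')$ if $(s,e,s')\in\Delta$ for some $s\in S$ and $s'\in S'$, and the
weight of this transition is the supremum of $\W(s,e,s')$ over such pairs.
\end{definition}

\begin{prop}\label{prop:sound}
$\Val(\T)\le\Val(\Abs(\T,\equiv))$.
\end{prop}

\begin{IEEEproof}
Apply an abstract strategy to the sequence of classes visited by $\T$. The
chosen actions are enabled. A maximal conforming path of $\T$ projects to a
maximal conforming abstract path, with the same actions and with weights at
least as large.
\end{IEEEproof}

\section{Optimal Control of Piecewise Linear Systems}\label{sec:main}

\subsection{Problem Formulation}

Let $\U$ be a \emph{finite} set of inputs. Let
$g_1,\dots,g_m:\reals^n\to\reals$ be Lipschitz functions, scaled so that
$\Lip(g_j)\le1$, and let $c\in\reals^m$ be a vector of \emph{offsets}. The
\emph{label} $\Lab(x)\in\{0,1\}^m$ has $j$-th entry $1$ if $g_j(x)>c_j$, and
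$0$ otherwise. The \emph{clearance} of $x$ is
\[
\kappa(x)=\min_j|g_j(x)-c_j| .
\]
The function $\kappa$ is $1$-Lipschitz, and $\Lab$ is constant on
$B(x,\kappa(x))$.

Put $\Sigma=\{0,1\}^m\times\U$. For each $a\in\Sigma$ let
$f_a:\reals^n\to\reals^n$ be a Lipschitz map that does not depend on $c$.
The system is
\begin{equation}\label{eq:sys}
x_{t+1}=f_{a_t}(x_t),\qquad a_t=(\Lab(x_t),u_t).
\end{equation}
A piecewise linear system on a polyhedral partition is the case of linear
$g_j$ and $f_{(p,u)}(x)=A_px+B_pu$. Linearity is not used below. For
$v=a_0\cdots a_{k-1}$ write $f_v=f_{a_{k-1}}\circ\dots\circ f_{a_0}$.

The objective is a nondeterministic B\"uchi automaton $(Q,q_0,E,F)$ with
edges $E\subseteq Q\times\Sigma\times Q$ and accepting edges $F\subseteq E$.
Such automata describe all $\omega$-regular properties of labels and inputs,
including state constraints. A \emph{walk} is a sequence of consecutive
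edges. An edge $e$ inherits a label and a map $f_e$ from its letter, and
$f_w$ is defined for a finite walk $w$ by composition. A \emph{run} from
$(x_0,q)$ is a finite or infinite sequence $(x_t,e_t)$ such that $(e_t)$ is
a walk from $q$, the label of $e_t$ is $\Lab(x_t)$, and
$x_{t+1}=f_{e_t}(x_t)$.

A \emph{stage cost} is a continuous function $\J:\reals^n\times E\to\reals$
bounded between two positive constants. It is \emph{symbolic} if it does not
depend on $x$. Every positive cost that depends only on the region and the
input is symbolic. When $F=E$, positivity is no restriction, because a
constant can be added to $\J$.

These data define a weighted transition system $\T$ with states
$\reals^n\times Q$, actions $E$ and weights $\J(x,e)$, whose paths are the
runs from $(x_0,q_0)$. The controller chooses the edge of the automaton
together with the input.

\begin{problem}\label{prob}
Given $x_0$, find $\Jopt=\Val(\T)$ and a run whose cost \eqref{eq:cost} is
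equal or close to $\Jopt$.
\end{problem}

\begin{definition}
Let $C\ge1$ and $0<\lambda<1$. A word, walk or run is
\emph{$(C,\lambda)$-stable} if $\Lip(f_w)\le C\lambda^{|w|}$ for each of its
factors $w$.
\end{definition}

\begin{assumption}\label{as}
For some $(C,\lambda)$, the infimum of the costs of the $(C,\lambda)$-stable
infinite runs from $(x_0,q_0)$ equals $\Jopt$.
\end{assumption}

The assumption holds for every objective and cost if the $f_a$ are
contractions in a common norm. For a piecewise linear system, this means
that the matrices $A_p$ have joint spectral radius less than one. It also
holds if all walks of the automaton are $(C,\lambda)$-stable, for example
because the automaton enforces a sufficient dwell time. Finally, it holds
for any system that has one stable optimal run.

We call $x_0$ \emph{regular} if $\kappa(f_v(x_0))>0$ for every finite word
$v$, including the empty word. For a given $x_0$, this excludes only
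countably many values of each $c_j$.

\subsection{Solution}

Let $\G$ be a finite partition of $\reals^n$ into cells on which $\Lab$ is
constant. We call $\G$ an \emph{$\epsilon$-partition} if every cell that
meets $\bar B(0,1/\epsilon)$ has diameter at most $\epsilon$. An example is
a uniform grid on a large cube, together with the complement of the cube,
with all cells split according to their labels. Let $\hat\T_\G$ be the
abstraction of $\T$ whose states are the sets $S\times\{q\}$ with $S\in\G$,
and put $J_\G=\Val(\hat\T_\G)$.

\begin{algorithm}[h]
\caption{Abstraction refinement for the cost \eqref{eq:cost}, after \cite{LP}}
\label{alg}
\begin{algorithmic}
\Require System, automaton, stage cost, initial state, $\epsilon_0>0$
\For{$i=0,1,2,\dots$}
\State Choose an $\epsilon_02^{-i}$-partition $\G$ and construct $\hat\T_\G$
\State Output $J_\G$ and an optimal strategy of $\hat\T_\G$
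\EndFor
\end{algorithmic}
\end{algorithm}

Each iteration of Algorithm~\ref{alg} solves a finite ratio game
\cite{BGHJ}. Proposition~\ref{prop:sound} turns its strategy into a
controller of cost at most $J_\G$.

\subsection{Analysis of Algorithm \ref{alg}}

\begin{thm}\label{thm:main}
There is a set $Z\subset\reals$ of Hausdorff dimension zero, depending only
on the maps $f_a$ and $g_j$, with the following property. Suppose that no
$c_j$ lies in $Z$ and that $x_0$ is regular. Then, for every automaton and
stage cost that satisfy Assumption~\ref{as}:
\begin{enumerate}
\item $J_\G\to\Jopt$ as $\epsilon\to0$, uniformly over
$\epsilon$-partitions $\G$.
\item If the stage cost is symbolic, then $J_\G=\Jopt$ for every
$\epsilon$-partition with $\epsilon$ small enough. If also $\Jopt<\infty$,
there is an optimal run with an eventually periodic walk and
$\inf_t\kappa(x_t)>0$.
\end{enumerate}
\end{thm}

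The proof occupies the rest of this section. We first construct $Z$ and show
that stationary processes approach the boundaries slowly. We then extract a
stable cycle from a minimizing sequence of runs, and show that fine
abstractions can follow it.

A \emph{Markov weight} is given by an order $r\ge0$ and positive rational
numbers $p(s,a)$, for $s\in\Sigma^r$ and $a\in\Sigma$, with
$\sum_ap(s,a)=1$. For each $k\ge r$ it defines a probability on $\Sigma^k$
by
\[
P(a_0\cdots a_{k-1})=|\Sigma|^{-r}\prod_{t=r}^{k-1}p(a_{t-r}\cdots a_{t-1},a_t).
\]
There are countably many Markov weights. For $y\in\reals$ and $0<\rho<1$,
let
\[
N_k(j,y,\rho)=\bigl\{v\in\Sigma^k \bigm| |g_j(f_v(0))-y|\le\rho^k\bigr\}.
\]

\begin{definition}\label{def:Z}
A number $y$ is \emph{typical} if, for every $j$ and every rational
$\rho\in(0,1)$, there is $\eta>0$ such that every Markov weight $P$
satisfies
\[
P(N_k(j,y,\rho))\le e^{-\eta k}\quad\text{for all sufficiently large }k .
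\]
The set $Z$ consists of the numbers that are not typical.
\end{definition}

The threshold for $k$ may depend on $P$, but $\eta$ may not.

\begin{lemma}\label{lem:dim}
$Z$ has Hausdorff dimension zero.
\end{lemma}

\begin{IEEEproof}
Fix $j$, $\rho$, $\eta>0$ and $P$. Let $M_k$ be the set of $y$ with
$P(N_k(j,y,\rho))>e^{-\eta k}$. If $|y-y'|>2\rho^k$, the sets
$N_k(j,y,\rho)$ and $N_k(j,y',\rho)$ are disjoint. Hence a subset of $M_k$
whose points are more than $2\rho^k$ apart has at most $e^{\eta k}$
elements. Taking a maximal such subset, we cover $M_k$ by at most
$e^{\eta k}$ intervals of length $4\rho^k$.

The series $\sum_ke^{\eta k}(4\rho^k)^s$ converges for
$s>\eta/\log(1/\rho)$. So the set of points that lie in infinitely many
$M_k$ has dimension at most $\eta/\log(1/\rho)$. The union $Z(j,\rho,\eta)$
of these sets over the countably many $P$ obeys the same bound. Therefore
$\bigcap_{\eta>0}Z(j,\rho,\eta)$ has dimension zero. The set $Z$ is the
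union of these intersections over $j$ and rational $\rho$.
\end{IEEEproof}

For the rest of this section, no $c_j$ lies in $Z$. The next lemma passes
from countably many Markov weights to all ergodic processes. The process is
allowed to depend on $c$.

\begin{lemma}\label{lem:slow}
Let $(a_t)$ be a stationary ergodic process with values in $\Sigma$, and let
$\rho\in(0,1)$ be rational. Almost surely,
$\kappa(f_{a_0\cdots a_{k-1}}(0))>\rho^k$ for all sufficiently large $k$.
\end{lemma}

\begin{IEEEproof}
Fix $j$. Write $N_k=N_k(j,c_j,\rho)$ and $v_k=a_0\cdots a_{k-1}$, and take
$\eta$ from Definition~\ref{def:Z}. Let $\mu$ and $h$ be as in
Section~\ref{sec:not}. Choose $r$ with
$H(a_r\mid a_0,\dots,a_{r-1})<h+\eta/4$. Approximating the conditional
probabilities by positive rationals gives a Markov weight $P$ of order $r$
with
\[
h':=\mathbb{E}\bigl[-\log p(a_0\cdots a_{r-1},a_r)\bigr]<h+\eta/4 .
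\]
Almost surely, $-\frac1k\log P(v_k)\to h'$ by the Birkhoff theorem, and
$-\frac1k\log\mu(v_k)\to h$ by the Shannon--McMillan--Breiman theorem. Hence,
almost surely, $v_k$ belongs for all large $k$ to
\[
G_k=\{v\in\Sigma^k\mid\mu(v)\le e^{\eta k/2}P(v)\}.
\]
For large $k$ we have
$\mu(G_k\cap N_k)\le e^{\eta k/2}P(N_k)\le e^{-\eta k/2}$. By the
Borel--Cantelli lemma, almost surely $v_k\in G_k\cap N_k$ for only finitely
many $k$. Thus $v_k\notin N_k$ for all large $k$. This holds for each of the
finitely many $j$.
\end{IEEEproof}

Stability enters through one estimate. Let $(e_t)$ be a $(C,\lambda)$-stable
walk and let $y_0,y_1,\dots$ be arbitrary points. Telescoping gives
\begin{equation}\label{eq:tel}
\norm{y_t-f_{e_0\cdots e_{t-1}}(x)}\le C\lambda^t\norm{y_0-x}
+\sum_{s=1}^{t}C\lambda^{t-s}\norm{y_s-f_{e_{s-1}}(y_{s-1})}.
\end{equation}
Taking all $y_s=0$ shows that every $(C,\lambda)$-stable finite walk $w$
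satisfies
\begin{equation}\label{eq:bound}
\norm{f_w(x)}\le C\lambda^{|w|}\norm{x}+R_0,
\qquad R_0=\frac{C}{1-\lambda}\max_a\norm{f_a(0)} .
\end{equation}

Fix $(C,\lambda)$. Let $Y$ be the set of sequences
$\xi=(x_t,e_t)_{t\in\mathbb Z}$ in $\bar B(0,R_0)\times E$ such that $(e_t)$
is a $(C,\lambda)$-stable walk, $x_{t+1}=f_{e_t}(x_t)$, and $e_t$ has label
$\Lab(x_t)$ whenever $\kappa(x_t)>0$. The set $Y$ is compact and invariant
under the shift $\theta$. Its elements need not be runs, since they may use
a wrong label on a boundary.

The following object plays the role that the chain strategy plays
in \cite{LP}.

\begin{definition}
A \emph{trap} $(D,q,w)$ consists of an open ball $D$ and a nonempty closed
walk $w=e_0\cdots e_{k-1}$ at $q\in Q$, such that:
\begin{enumerate}
\item $f_w(D)\subseteq D$ and $\Lip(f_w)\le1/2$;
\item for some $\gamma>0$ and all $x\in D$, the walk $w$ gives a run from
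$(x,q)$ whose states have clearance at least $\gamma$.
\end{enumerate}
The \emph{cost} of the trap is
\[
\sup_{x\in D}\frac{\sum_{t<k}\J(f_{e_0\cdots e_{t-1}}(x),e_t)}{\#\{t<k\mid e_t\in F\}} .
\]
A sequence of state--edge pairs \emph{enters} the trap if it contains a pair
$(x,e)$ such that $x\in D$ and $e$ leaves $q$.
\end{definition}

From every point of $D\times\{q\}$, the walk $w^\omega$ gives an infinite
run whose cost is at most that of the trap. The next lemma finds a trap in
the support of any ergodic measure of finite cost.

\begin{lemma}\label{lem:close}
Let $r\in(0,\infty)$, and let $\mu$ be an ergodic invariant probability on
$Y$ with $\int\J(x_0,e_0)\,d\mu\le r\,\mu\{e_0\in F\}$. For every $\delta>0$
there are a trap $(D,q,w)$ of cost at most $(1+\delta)r$ and a point
$\xi\in\supp\mu$ such that $x_0(\xi)\in D$ and $e_0(\xi)$ leaves $q$. If
$\J$ is symbolic, this also holds with $\delta=0$.
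\end{lemma}

\begin{IEEEproof}
Choose a rational $\rho\in(\lambda,1)$. On $Y$ we have
$\norm{x_k-f_{e_0\cdots e_{k-1}}(0)}\le CR_0\lambda^k$. The letters of the
edges $e_t$ form a stationary ergodic process, so Lemma~\ref{lem:slow}
gives, almost surely,
\[
\kappa(x_k)\ge\rho^k-CR_0\lambda^k\ge\lambda^k\quad\text{for all large }k .
\]
In particular, almost every forward orbit visits $\{\kappa(x_0)=0\}$ only
finitely often. By Poincar\'e recurrence this set is null. Consequently,
\[
\tau(\xi):=\inf_{k\ge0}\frac{\kappa(x_k)}{C\lambda^k}>0\quad\text{almost surely}.
\]

Choose $\beta>0$ so small that $\mu\{\tau>4\beta\}>0$ and
\begin{equation}\label{eq:cont}
\J(x',e)\le(1+\delta)\J(x,e)\quad\text{if }\norm{x}\le R_0
\text{ and }\norm{x'-x}\le3C\beta .
\end{equation}
For symbolic $\J$, \eqref{eq:cont} holds with $\delta=0$. Cover
$\bar B(0,R_0)$ by finitely many Borel sets of diameter at most $\beta$.
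This yields a Borel set $H\subseteq\supp\mu\cap\{\tau>4\beta\}$ of positive
measure on which $e_0$ leaves a fixed state $q$, and on which $x_0$ ranges
over a set of diameter at most $\beta$.

Take $N\ge1$ with $C\lambda^N\le1/2$. Apply \eqref{eq:kac} to
$\varphi=\J(x_0,e_0)-r\mathbf 1_F(e_0)$, whose integral is nonpositive.
There are then $\xi=(x_t,e_t)\in H$ and $k\ge N$ such that
$\theta^k\xi\in H$ and
\begin{equation}\label{eq:loop}
\sum_{t<k}\J(x_t,e_t)\le r\,\#\{t<k\mid e_t\in F\}.
\end{equation}
Put $w=e_0\cdots e_{k-1}$ and $D=B(x_0,3\beta)$. The walk $w$ is closed at
$q$, and $\Lip(f_w)\le1/2$. Since $\norm{f_w(x_0)-x_0}\le\beta$, the map
$f_w$ sends $D$ into $B(x_0,5\beta/2)\subseteq D$.

For $x\in D$ and $t<k$, the point $f_{e_0\cdots e_{t-1}}(x)$ is within
$3\beta C\lambda^t$ of $x_t$, whereas $\kappa(x_t)>4\beta C\lambda^t$. It
therefore has the label of $e_t$, and clearance at least $\beta\lambda^k$.
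So $(D,q,w)$ is a trap. By \eqref{eq:cont} and \eqref{eq:loop}, its cost is
at most $(1+\delta)r$.
\end{IEEEproof}

Ergodic measures arise as limits of long runs. The next lemma also allows
small jumps, which will be needed in Section~\ref{sec:more}. Its proof is in
Appendix~\ref{app:limit}.

\begin{lemma}\label{lem:limit}
For $i\ge1$ let $\zeta^i=(x^i_t,e^i_t)_{0\le t<T_i}$, where $T_i\to\infty$.
Suppose that the states are uniformly bounded, each $(e^i_t)_t$ is a
$(C,\lambda)$-stable walk, and $e^i_t$ has label $\Lab(x^i_t)$. Suppose also
that
\[
\max_{t<T_i-1}\norm{x^i_{t+1}-f_{e^i_t}(x^i_t)}\le\epsilon_i,\qquad
\sum_{t<T_i}\J(x^i_t,e^i_t)\le r_i\,\#\{t<T_i\mid e^i_t\in F\},
\]
where $\epsilon_i\to0$ and $r_i\to r<\infty$. Then, for every $\delta>0$,
some $\zeta^i$ enters a trap of cost at most $(1+\delta)r$. If $\J$ is
symbolic, this also holds with $\delta=0$.
\end{lemma}

The last lemma says that a fine abstraction can drive the system into a trap
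and keep it there. Its proof is in Appendix~\ref{app:follow}.

\begin{lemma}\label{lem:follow}
Let $x_0$ be regular, and suppose that a run from $(x_0,q_0)$ enters a trap
of cost $s<\infty$. For every $\delta>0$, all $\epsilon$-partitions $\G$
with $\epsilon$ small enough satisfy $J_\G\le(1+\delta)s$. If $\J$ is
symbolic, this also holds with $\delta=0$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Take $Z$ from Definition~\ref{def:Z}; it has dimension zero by
Lemma~\ref{lem:dim}. Proposition~\ref{prop:sound} gives $J_\G\ge\Jopt$, so
we may assume $\Jopt<\infty$.

By Assumption~\ref{as}, for each $i$ there is a $(C,\lambda)$-stable run
from $(x_0,q_0)$ of cost less than $r_i=\Jopt+1/i$. Let $\zeta^i$ be a
prefix of it, of length at least $i$, on which the ratio in \eqref{eq:cost}
is at most $r_i$. The states are uniformly bounded by \eqref{eq:bound}. By
Lemma~\ref{lem:limit}, some $\zeta^i$ enters a trap $(D,q,w)$ of cost at
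most $(1+\delta)\Jopt$. Lemma~\ref{lem:follow} now gives
\[
\Jopt\le J_\G\le(1+\delta)^2\Jopt
\]
for all sufficiently fine partitions. This proves the first statement.

For symbolic $\J$ we may take $\delta=0$, and obtain $J_\G=\Jopt$. The run
that follows $\zeta^i$ into the trap and then repeats $w$ is optimal. Its
clearance is bounded below, by regularity on the finite prefix and by the
definition of a trap afterwards.
\end{IEEEproof}

Theorem~\ref{thm:main} does not bound the number of refinements that are
needed. The next section gives a stopping rule for the case in which the
initial state imposes no loss.

\section{Safe Sets, Lower Bounds and Time Averages}\label{sec:more}

\subsection{Safe Sets and Lower Bounds}

Let $W_k$ be the set of pairs $(x,q)$ that have a run of length $k$, and let
$W_\infty$ be the set of those that have an infinite run. The sets $W_k$ are
the iterates of the standard algorithm for the maximal safe set $W_\infty$.
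For a piecewise linear system, each $W_k$ is described by finitely many
linear inequalities.

Let $J_*$ be the infimum of the costs of all infinite runs, with the initial
pair left free. Fix $R>R_0$. Keep only the states of $\hat\T_\G$ whose cells
meet $\bar B(0,R)$, and define the weights by infima in place of suprema.
Let $J^-_\G$ be the least ratio, over the cycles of this finite graph, of
total weight to number of accepting edges. It is $\infty$ if no cycle
contains an accepting edge.

\begin{thm}\label{thm:safe}
Suppose that no $c_j$ lies in $Z$ and that every walk of the automaton is
$(C,\lambda)$-stable.
\begin{enumerate}
\item For every bounded $K\subset\reals^n$ there is $k$ such that $W_k$ and
$W_\infty$ agree on $K\times Q$.
\item $J^-_\G\le J_*$ for every $\G$, and $J^-_\G\to J_*$ as $\epsilon\to0$,
uniformly over $\epsilon$-partitions.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
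If the first statement fails, then for each $i$ there is a run of length $i$
from a point of $(K\times Q)\setminus W_\infty$. Apply
Lemma~\ref{lem:limit} with $F=E$ and $\J=1$. One of these runs enters a
trap, so its initial point has an infinite run. This is a contradiction.

By \eqref{eq:bound}, every infinite run eventually stays in $\bar B(0,R)$.
Each prefix of its projection splits into cycles of the graph above and a
remainder of bounded length. Hence its cost is at least $J^-_\G$, and
$J^-_\G\le J_*$.

Suppose that $J^-_{\G_i}\le r<J_*$ for $\epsilon_i$-partitions $\G_i$ with
$\epsilon_i\to0$. Traverse a minimizing cycle $i$ times. For its $t$-th
transition, from cell $S_t$ to cell $S_{t+1}$, choose $x_t\in S_t$ such that
$f_{e_t}(x_t)\in S_{t+1}$ and $\J(x_t,e_t)$ is at most $1+1/i$ times the
weight. For large $i$, these sequences lie in $\bar B(0,R+1)$ and have jumps
of size at most $\epsilon_i$. Lemma~\ref{lem:limit} gives traps of cost at
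most $(1+\delta)r$ for every $\delta>0$. Therefore $J_*\le r$, a
contradiction.
\end{IEEEproof}

If, in addition, $x_0$ is regular and $\Jopt=J_*<\infty$, the interval
$[J^-_\G,J_\G]$ contains $\Jopt$ and its length tends to zero.
Algorithm~\ref{alg} can then be stopped at any prescribed accuracy.

\subsection{Time Averages}

The criterion \eqref{eq:cost} penalizes a controller that postpones
acceptance. One can instead minimize the time average of a stage cost
$\J(x,a)$ and require only that the word $a_0a_1\cdots$ of \eqref{eq:sys}
belong to an $\omega$-regular property $\Pi\subseteq\Sigma^\omega$. Let
$J^\av(\Pi)$ be the optimal cost of this problem from $x_0$. Its abstract
counterpart $J^\av_\G(\Pi)$ is defined on $\hat\T_\G$ for the one-state
automaton with $E=F=\Sigma$. It is the infimum of the costs of the
strategies whose maximal conforming paths all have their word in $\Pi$.

A \emph{regular safety property} is the set of words of all infinite walks
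from the initial state of some finite automaton.

\begin{thm}\label{thm:average}
Suppose that no $c_j$ lies in $Z$, that $x_0$ is regular, and that all words
over $\Sigma$ are $(C,\lambda)$-stable. For every $\omega$-regular $\Pi$, as
$\epsilon\to0$ and uniformly over $\epsilon$-partitions,
\begin{equation}\label{eq:av}
J^\av_\G(\Pi)\longrightarrow
\inf\{J^\av(\Pi')\mid\Pi'\subseteq\Pi\text{ is a regular safety property}\}.
\end{equation}
If $\Pi$ is recognized by a deterministic co-B\"uchi automaton, the limit
equals $J^\av(\Pi)$.
\end{thm}

\begin{IEEEproof}
Let $\Pi'\subseteq\Pi$ be a regular safety property, and apply
Theorem~\ref{thm:main} to its automaton with $F=E$. An abstract strategy of
finite cost for that automaton enforces $\Pi'$, and hence $\Pi$. So
$\limsup J^\av_\G(\Pi)\le J^\av(\Pi')$.

For the converse we use the following result on mean-payoff parity games
\cite{CHJ,BCHJ}. If a strategy in a finite game enforces an $\omega$-regular
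property with worst-case upper average cost $s$, then for every $\delta>0$ a
finite-memory strategy enforces it with cost at most $s+\delta$. The result
for real weights follows from that for rational weights by rounding.

Fix $\G$ with $J^\av_\G(\Pi)<\infty$, and take a finite-memory strategy that
enforces $\Pi$ with cost at most $J^\av_\G(\Pi)+\delta$. The words of its
conforming paths form a regular safety property $\Pi'\subseteq\Pi$, whose
automaton has the pairs of a cell and a memory state as its states. Applied
to the concrete system, the strategy gives
$J^\av(\Pi')\le J^\av_\G(\Pi)+\delta$. This proves \eqref{eq:av}.

Finally, a word accepted by a deterministic co-B\"uchi automaton avoids the
rejecting states after some prefix. The words that have this prefix and
avoid the rejecting states after it form a regular safety property contained
in $\Pi$. So every word of $\Pi$ is taken into account in \eqref{eq:av}.
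\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{The Exceptional Set Can Be Uncountable}

This example is a form of the digit-frequency problem for $\beta$-shifts
\cite{BCH}. Let $x_{t+1}=(x_t+u_t)/2$ with $u_t\in\{0,1\}$ and $x_0=0$.
Impose $x_t\le c$ at all times and minimize the average of $2-u_t$. For an
irrational $\alpha\in(0,1)$, take
\[
c=c_\alpha=\sum_{k\ge1}\bigl(\lceil k\alpha\rceil-\lceil(k-1)\alpha\rceil\bigr)2^{-k}
=\sum_{k\ge1}\lceil k\alpha\rceil2^{-k-1}.
\]
The binary digits of $c_\alpha$ have mean $\alpha$. Hence these offsets are
distinct and irrational, and $x_0$ is regular.

Fix $t$ and put $n_k=u_{t-1}+\dots+u_{t-k}$, with $u_s=0$ for $s<0$. Then
$x_t=\sum_kn_k2^{-k-1}$. The input
$u_t=\lfloor(t+1)\alpha\rfloor-\lfloor t\alpha\rfloor$ has
$n_k\le\lceil k\alpha\rceil$, so it is feasible. Its cost is $2-\alpha$.

Conversely, every feasible input satisfies $u_0+\dots+u_{t-1}\le\alpha t+1$.
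To see this, let $k$ be the first position at which the binary digits
$u_{t-1}u_{t-2}\cdots$ of $x_t$ differ from those of $c_\alpha$. If $k>t$,
the sum equals $\lceil t\alpha\rceil$. If $k\le t$, then $x_t<c_\alpha$
gives $n_k=\lceil k\alpha\rceil-1<k\alpha$, and induction applies at time
$t-k$.

Thus $\Jopt=2-\alpha$. The value of a finite mean-payoff game with integer
weights is rational \cite{EM}, so no finite abstraction is exact at any of
the offsets $c_\alpha$. The set $Z$ in Theorem~\ref{thm:main} therefore
cannot be taken countable.

\subsection{Time Averages Need Not Converge to the Optimum}

Consider the planar linear system
\[
x_{t+1}=\begin{bmatrix}0&1\\ 1/2&0\end{bmatrix}x_t+
\begin{bmatrix}0\\ 1/2\end{bmatrix}u_t,\qquad u_t\in\{0,1\},\quad x_0=(1,0).
\]
It is stable, because the square of its matrix is $I/2$. Let $y_t$ be the
first coordinate of $x_t$, and let the only boundary be $y=c$. Call $k$ a
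\emph{success} if $y_{2k+1}\le c<y_{2k}$. The property $\Pi$ requires
$u_{2k}=u_{2k+1}$ for all $k$, and infinitely many successes. It is
recognized by a deterministic B\"uchi automaton. Let the stage cost be $1$.

Writing $d_k=u_{2k}=u_{2k+1}$, we have
\[
y_{2k+1}=\sum_{i=1}^kd_{k-i}2^{-i},\qquad y_{2k}=y_{2k+1}+2^{-k}.
\]
Let $c\in(0,1)$ be normal in base two, with digits $b_1b_2\cdots$. Then $k$
is a success exactly when $d_{k-1}\cdots d_0=b_1\cdots b_k$. By normality,
there are $k_1<k_2<\cdots$ such that $b_1\cdots b_{k_i}$ is a suffix of
$b_1\cdots b_{k_{i+1}}$. The reversals of these words extend one another,
and so define a sequence $(d_k)$ for which every $k_i$ is a success. Hence
$J^\av(\Pi)=1$.

If $k$ and $k+s$ are both successes, then
$b_{s+1}\cdots b_{s+k}=b_1\cdots b_k$. If the gaps between successes were
bounded, one value of $s$ would occur for infinitely many $k$, and $c$ would
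be rational. However, a winning strategy in a finite B\"uchi game can be
chosen positional, and then it has bounded gaps. So $J^\av_\G(\Pi)=\infty$
for every finite partition and almost every $c\in(0,1)$.

All states on the optimal trajectory are dyadic, so none lies on the
boundary. The pointwise notion of robustness in \cite{LP} is therefore not
sufficient for time averages under $\omega$-regular properties, even for
stable linear systems with typical offsets.

\subsection{Stability and Finitely Many Inputs Are Needed}

Let $x_{t+1}=2x_t$ and $x_0=0$, with constraint $|x_t|\le c$ and stage
cost $1$. For every $c>0$ the initial state is regular and $\Jopt=1$. If the
cell of $0$ contains a second point, the trajectory of that point gives an
abstract path that violates the constraint, and $J_\G=\infty$. So
Assumption~\ref{as} cannot be omitted.

Next, consider a state $(y,z,w)$ that starts at $(0,0,1)$. Require it to
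alternate between the maps
\[
(y,z,w)\mapsto(u+w,\,u,\,w/2),\qquad (y,z,w)\mapsto(z+w,\,0,\,w/2),
\]
where $u$ ranges over the interval $[-1,1]$. Any product of two of the
linear parts depends only on $w$, so all mode sequences are uniformly
stable. Require $y>c$ after the first map and $y\le c$ after the second. In
round $k\ge0$ this means
\[
c-4^{-k}<u\le c-\tfrac12\,4^{-k}.
\]
The problem is feasible for every $c\in(0,1)$. The intervals are disjoint,
so infinitely many input values are needed. If an abstraction with finitely
many input cells, as in \cite{LP}, had a winning strategy, it would also win
with one fixed input from each cell. Hence no such abstraction succeeds.

\section{Conclusion}\label{sec:con}

For incrementally stable systems with finitely many inputs, the robustness
assumption behind abstraction-based optimal control can be replaced by a
condition on the boundary offsets that fails only on a set of dimension
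zero. Under this condition, refinement converges to the optimal cost per
accepting transition for every B\"uchi automaton. For symbolic costs it
reaches the optimum in finitely many steps.

Three questions remain open. The first is to bound the number of refinements
needed for random offsets. The second is whether the limit in \eqref{eq:av}
equals the true optimum when the matrices, as well as the offsets, are
generic. The third is whether Theorem~\ref{thm:main} extends to a continuum
of inputs for generic matrices. The corresponding examples in
Section~\ref{sec:ex} keep two exact copies of one signal, and so do not
settle the last two questions.

\appendices

\section{Proof for Lemma \ref{lem:limit}}\label{app:limit}

Let $K$ be a closed ball containing all the states. Extend $\zeta^i$
periodically to a point of the compact space $(K\times E)^{\mathbb Z}$, and
let $\nu_i$ be the average of the Dirac masses at its $T_i$ shifts. Each
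$\nu_i$ is invariant under $\theta$. After passing to a subsequence, $\nu_i$
converges weakly to an invariant probability $\nu$.

We check that $\nu$ is carried by $Y$. For fixed $k$, the set on which
$e_0\cdots e_{k-1}$ is not a $(C,\lambda)$-stable walk is open and has
$\nu_i$-measure at most $k/T_i$. The set on which $\kappa(x_0)>0$ and $e_0$
has a label other than $\Lab(x_0)$ is open and $\nu_i$-null. Both sets are
therefore $\nu$-null. The continuous function
$\min\{1,\norm{x_1-f_{e_0}(x_0)}\}$ has $\nu_i$-integral at most
$\epsilon_i+1/T_i$, so it vanishes $\nu$-almost everywhere. By invariance,
these conclusions hold at all times. Applying \eqref{eq:bound} from the
remote past then gives $\norm{x_t}\le R_0$. Thus $\nu(Y)=1$.

The cost hypothesis passes to the limit and gives
\[
\int\bigl(\J(x_0,e_0)-r\mathbf 1_F(e_0)\bigr)\,d\nu\le0 .
\]
Almost every ergodic component of $\nu$ is carried by $\supp\nu$, and a set
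of components of positive measure satisfies the same inequality. Choose a
component $\mu$ with both properties. Lemma~\ref{lem:close} gives a trap
$(D,q,w)$ of the required cost such that the open set
\[
O=\{x_0\in D\text{ and }e_0\text{ leaves }q\}
\]
meets $\supp\mu\subseteq\supp\nu$. Hence
$\liminf_i\nu_i(O)\ge\nu(O)>0$, and some $\zeta^i$ enters the trap.

\section{Proof for Lemma \ref{lem:follow}}\label{app:follow}

Let $v$ be the walk followed before the run enters the trap $(D,q,w)$. Let
$(x_t,e_t)$ be the run from $(x_0,q_0)$ with walk $vw^\omega$. Its cost is
at most $s$, and its states lie in some ball $\bar B(0,R')$. By regularity
and the definition of a trap, their clearance is at least some $\gamma>0$.

A factor of $vw^\omega$ consists of whole copies of $w$ and at most
$|v|+2|w|$ other edges. Since $\Lip(f_w)\le1/2$, the walk is
$(C',\lambda')$-stable for $\lambda'=2^{-1/|w|}$ and some $C'\ge1$. Put
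$M=C'/(1-\lambda')$, and take $\epsilon$ so small that $M\epsilon<\gamma$
and $R'+M\epsilon\le1/\epsilon$.

Consider the abstract strategy that plays $e_t$ at time $t$, and let
$S_0,S_1,\dots$ be the cells along a conforming path. We show by induction
that $S_t$ has diameter at most $\epsilon$ and lies in
$\bar B(x_t,M\epsilon)$. It then has the label of $x_t$, so $e_t$ is indeed
enabled.

The claim holds for $S_0$, which contains $x_0$. Suppose that it holds
before time $t$. For $l<t$ choose $y_l\in S_l$ with
$f_{e_l}(y_l)\in S_{l+1}$, and put $y_t=f_{e_{t-1}}(y_{t-1})\in S_t$. Then
$\norm{y_0-x_0}\le\epsilon$, and
$\norm{y_l-f_{e_{l-1}}(y_{l-1})}\le\epsilon$ for $1\le l<t$. By
\eqref{eq:tel},
\[
\norm{y_t-x_t}\le\epsilon C'\sum_{l=1}^{t}(\lambda')^l\le(M-1)\epsilon .
\]
So $S_t$ meets $\bar B(0,1/\epsilon)$. It therefore has diameter at most
$\epsilon$ and lies in $\bar B(x_t,M\epsilon)$.

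Every maximal conforming path is thus infinite and has the walk $vw^\omega$.
Its weight at time $t$ is at most the supremum of $\J(\cdot,e_t)$ over
$\bar B(x_t,M\epsilon)$. Since $\J$ is bounded below and uniformly
continuous on bounded sets, this is at most $(1+\delta)\J(x_t,e_t)$ for all
$t$ once $\epsilon$ is small. For symbolic $\J$ it equals $\J(x_t,e_t)$. The
bound on $J_\G$ follows.

\end{document}
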